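# The Optimal Regret of Finite-State Universal Prediction via Quantized Moving Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor with $K$ states cannot match the best constant predictor on every sequence. For deterministic machines and binary sequences, Meron and Feder (2004) placed the optimal per-symbol regret between $\Omega(K^{-4/5})$ and $O(K^{-2/3})$, under both logarithmic and square loss. We close this gap and determine the rate for every alphabet size $m$:
$$\Theta\big(K^{-2m/((m-1)(2m+1))}\big).$$
For binary sequences the rate is $\Theta(K^{-4/5})$. The upper bound builds on an idea from the analysis of floating-point optimizers: rounding a moving average amounts to perturbing its decay factor. We choose the perturbation so that the average stays on a coarse lattice and seldom needs rounding. The lower bound shows that every low-regret machine tracks a random walk, and counts the states this requires. We also remove the logarithmic factor from Meron and Feder's bound for randomized machines under logarithmic loss.

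## 1 Introduction

Adaptive entropy coders keep their probability estimates in very small registers. A common design stores an exponential moving average of past symbols and rounds it after each update (Marpe et al., 2003). With unlimited memory, the excess code length per symbol over the best memoryless model tends to zero on every sequence (Krichevsky and Trofimov, 1981). With $K$ states it stays positive, and the basic question is how fast it can decrease with $K$.

Meron and Feder (2004) studied this question for binary sequences. They showed that a quantized moving average has regret $O(K^{-2/3})$ under logarithmic and square loss, and that every deterministic machine has regret $\Omega(K^{-4/5})$. For randomized machines under logarithmic loss, their bounds are $O(\log K/K)$ and $\Omega(1/K)$. Dar and Feder (2014) later proved that $K^{-2/3}$ is the correct rate for real-valued sequences under square loss. To our knowledge, both binary gaps have remained open, and no tight rate is known for larger finite alphabets.

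**This paper.** Our starting point is the analysis of low-precision Adam and Muon by Tang, Li and Zou (2025). They absorb the rounding error of a moment buffer into its decay factor, so that $\beta$ becomes a coordinate-dependent number in $[\beta(1-q),\beta(1+q)]$. The usual potential arguments then apply, even when the rounding is biased.

We use this tolerance to design the machine. Since every nearby decay factor gives almost the same regret, we may pick one for which the recursion visits few states. This choice is a problem in simultaneous Diophantine approximation. The rounding errors that remain are absorbed into the decay in the same way.

Our contributions are the following.

- We construct a deterministic machine with regret $O(K^{-1/\gamma})$, where $\gamma=(m-1)(2m+1)/(2m)$ (Theorem 4.1). For $m=2$, this improves $K^{-2/3}$ to $K^{-4/5}$.
- We prove a matching lower bound for all deterministic machines and all $m$ (Theorem 4.2).
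- We show that stochastic rounding attains regret at most $6/(K-1)$ for binary logarithmic loss (Theorem 4.4).

**Notations.** The alphabet is $[m]=\{1,\dots,m\}$ with $m\ge2$, and $d=m-1$. We write $\mathcal P$ for the probability simplex and $e_x$ for its vertices. Logarithms are natural unless marked otherwise. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$, $O$, $\Omega$ and $\Theta$, depend only on $m$. Throughout,
$$\gamma=d+\frac{d}{2(d+1)}=\frac{(m-1)(2m+1)}{2m}.$$

## 2 Related Work

**Finite-State Prediction.** Rajwan and Feder (2000) and Meron and Feder (2004) developed the model used here. Ingber and Feder (2006a,b) gave further designs and lower bounds for binary logarithmic loss with a fixed number of states. Lower bounds in this literature examine the cycles of a machine. Ours also starts from cycles, but converts them into potential functions and then feeds the machine random input.

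**Finite-Memory Estimation.** For independent coin flips, the optimal mean squared error with $K$ states is $\Theta(1/K)$. This holds for randomized machines (Leighton and Rivest, 1986) and for deterministic ones (Berg et al., 2021). The deterministic construction extracts randomness from its input, which an individual sequence need not supply. The machine in Theorem 4.4 is a smoothed form of the Leighton–Rivest counter and of Ryabko's (1996) imaginary sliding window. We contribute only its analysis.

**Quantized Optimizer States.** Tang et al. (2025) extend the logarithmic potential argument of Défossez et al. (2022) to perturbed decay factors. Lemma A.3 follows this pattern. They do not consider finite-state prediction, and we use none of their theorems.

**Small Denominators.** Kruyswijk and Meijer (1977) found the order of the average smallest denominator of a fraction in a short interval. Marklof (2024) studied the question in higher dimensions. Lemma A.1 is an estimate of this known type, which we prove for completeness.

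## 3 Preliminaries and Problem Setup

### 3.1 Preliminaries

**Losses.** We treat the logarithmic loss $\ell(p,x)=-\log p_x$ and the square loss $\ell(p,x)=\|p-e_x\|_2^2$ together. Their divergences are $D(v,p)=\mathrm{KL}(v\|p)$ and $D(v,p)=\|v-p\|_2^2$. In both cases,
$$\tfrac12\|v-p\|_2^2\le D(v,p)\le\sum_i\frac{(v_i-p_i)^2}{p_i}.\tag{1}$$
For $p,u\in\mathcal P$ with positive entries, let $\lambda_u(p)\in\mathbb R^m$ have entries $\ell(p,x)-\ell(u,x)$. Direct expansion gives
$$\langle v,\lambda_u(p)\rangle=D(v,p)-D(v,u)\qquad\text{for all }v\in\mathcal P.\tag{2}$$

**Perturbed decay.** Keep a positive buffer $N\in\mathbb R^m$ with $\sum_iN_i=n$, and predict $p=N/n$. On reading $x$, update
$$N\leftarrow N+e_x-\phi,\qquad\phi\in\mathcal P.\tag{3}$$
The choice $\phi=p$ is the exact moving average with decay $1-1/n$. Any other choice gives coordinate $i$ the decay factor $1-\phi_i/(np_i)$. We call $\phi$ the *decay vector*.

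### 3.2 Problem Setup

**Machines.** A deterministic machine $\mathcal M$ has a finite state set, an initial state $s_1$, a transition rule $s_{t+1}=\delta(s_t,x_t)$, and a prediction $p(s)\in\mathcal P$ for each state. It has no access to the time $t$. Define
$$\mathrm{Reg}_T(x)=\sum_{t=1}^T\ell(p(s_t),x_t)-\min_{u\in\mathcal P}\sum_{t=1}^T\ell(u,x_t),\qquad R(\mathcal M)=\limsup_{T\to\infty}\max_{x\in[m]^T}\frac{\mathrm{Reg}_T(x)}T.$$
Let $R_m(K)$ be the infimum of $R(\mathcal M)$ over deterministic machines with at most $K$ states. For a machine with random transitions, $\mathrm{Reg}_T(x)$ is replaced by its expectation.

**Number format.** Let $H\ge20m^2$ be a power of two and set $n=H^2$. Let $\Gamma$ be the least power of two with $\Gamma\ge4m^2$. For $k\in[H]$, define
$$g(k)=\frac{2^{\lfloor\log_2k\rfloor}}{\Gamma H},\qquad\nu(k)=\Big\lfloor\frac{k^2}{Hg(k)}\Big\rfloor.$$
Buffer entries near $k^2$ will be stored with spacing $g(k)$. As in floating point, the spacing is a power of two that shrinks with the stored value. Here it follows the square root of that value. Note that $1/g(k)$ is an integer and
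$$\frac{k}{2\Gamma H}<g(k)\le\frac{k}{\Gamma H}.\tag{4}$$

**Choice of decay.** For $\nu\in\mathbb Z^d$, let $b(\nu)$ be the least positive integer $b$ such that the cube $\prod_i[(\nu_i-1)/H,\nu_i/H]$ contains a point $a/b$ with $a\in\mathbb Z^d$.

A *label* consists of a leader $j\in[m]$ and integers $k_i\in[H]$ for $i\ne j$. For each label, put $b=b\big((\nu(k_i))_{i\neq j}\big)$, fix a corresponding point $a/b$, and set
$$\phi_i=\begin{cases}g(k_i)\,a_i/b,&k_i\ge10,\\0,&k_i<10,\end{cases}\quad(i\ne j),\qquad\phi_j=1-\sum_{i\ne j}\phi_i.\tag{5}$$
The state of our machine is a label together with a buffer.

**Algorithm 1: Moving average with rational decay**

1. Start from $\mathrm{Reset}(n/m,\dots,n/m)$.
2. In each round, predict $N/n$ and read $x$.
3. Apply (3), with $\phi$ given by (5) for the current label.
4. If $|N_i-k_i^2|\ge4k_i$ for some $i\ne j$, call $\mathrm{Reset}(N)$.

**Algorithm 2: $\mathrm{Reset}(N)$**

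1. Let $j$ be the first index maximizing $N_j$. Set $k_i=\lfloor\sqrt{N_i}\rfloor$ for $i\ne j$.
2. For $i\ne j$, round $N_i$ down to a multiple of $g(k_i)$.
3. Set $N_j=n-\sum_{i\ne j}N_i$.

## 4 Main Results

We make no assumption on the input sequence. Theorems 4.1 and 4.2 and Corollary 4.3 hold for both losses.

### 4.1 Theoretical results for deterministic machines

**Theorem 4.1 (Upper bound).** *Algorithm 1 has $O(n^\gamma)$ reachable states. For every $T$ and every $x\in[m]^T$,*
$$\mathrm{Reg}_T(x)\lesssim\frac Tn+n\log n.$$

The state count has three factors. There are $O(H^d)$ labels. Under a given label, the buffer lies in one of $b$ translates of a grid, each containing $O(H^d)$ admissible points. The average of $b$ over labels is $O(H^{d/(d+1)})$. The product is $O(H^{2\gamma})$.

The binary case shows where the saving comes from. Away from the boundary, regret $1/n$ allows an error of order $n^{-1/2}$ in the decay vector. Using one denominator everywhere requires $b\asymp n^{1/2}$, which gives the earlier count of $n^{3/2}$ states. A typical interval of length $n^{-1/2}$, however, contains a fraction with denominator of order $n^{1/4}$. Using these fractions gives $n^{5/4}$ states. Each change of fraction causes a rounding error, so the ranges of the labels overlap to keep the input from forcing changes too often.

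**Theorem 4.2 (Lower bound).** *There are $c,r_0>0$, depending only on $m$, such that for $0<r\le r_0$, every deterministic machine with $R(\mathcal M)\le r$ has at least $c\,r^{-\gamma}$ states.*

The theorem assumes no structure on the machine, and its proof recovers the same three factors. For $m=2$ it gives the exponent of Meron and Feder.

**Corollary 4.3 (Optimal regret).** *For every $m\ge2$, $R_m(K)=\Theta(K^{-1/\gamma})$. In particular, $R_2(K)=\Theta(K^{-4/5})$ and $R_3(K)=\Theta(K^{-3/7})$.*

*Proof.* For large $K$, apply Theorem 4.1 with the largest $H$ whose state bound is at most $K$. For bounded $K$, predict the uniform distribution. Conversely, a machine with regret at most $c'K^{-1/\gamma}$ contradicts Theorem 4.2 when $c'$ is small enough. ∎

Equivalently, regret $r$ needs $\gamma\log_2(1/r)+O(1)$ bits of state, and this many suffice.

### 4.2 Theoretical results for randomized machines

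For any integer $n>m$, keep a buffer of positive integers with sum $n$ and predict $N/n$. On reading $x$, draw $Y$ with $\Pr(Y=i)=(N_i-1)/(n-m)$, and set $N\leftarrow N+e_x-e_Y$. This is (3) with stochastic rounding of the decay vector.

**Theorem 4.4 (Stochastic rounding).** *This machine has $\binom{n-1}{m-1}$ states and satisfies $R(\mathcal M)\le3m/(n-m)$ under logarithmic loss. For $m=2$ and $K\ge2$ states, its regret is at most $6/(K-1)$.*

Meron and Feder (2004) proved that every randomized $K$-state machine has regret $\Omega(1/K)$ for binary logarithmic loss. The randomized rate is therefore $\Theta(1/K)$. For binary sequences, determinism costs $\frac14\log_2(1/r)+O(1)$ additional bits.

## 5 Conclusion and Limitations

We determined the optimal regret of deterministic finite-state prediction against constant predictors, for every finite alphabet. A quantized moving average attains it once its decay is perturbed to a nearby rational vector with small denominator.

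**Limitations and Future Directions.** Our constants depend on $m$, so the results do not cover alphabets that grow with $K$. The start-up term $n\log n$ in Theorem 4.1 is not optimized. Running one machine per context gives a bound against Markov predictors, but we do not determine the optimal exponent for that class. We also leave open the randomized rate for $m\ge3$.

## Appendix: Proof Dependency Graph

An arrow points from a statement to one whose proof uses it.

- **Upper bound:** Lemma A.2 → Lemma A.3, and Lemmas A.1, A.2, A.3 → Theorem 4.1.
- **Lower bound:** Lemma B.1 → Lemmas B.2, B.3 → Theorem 4.2.
- **Stochastic rounding:** identity (6) → Theorem 4.4.

## A Proof of Theorem 4.1

### A.1 Preliminaries

Fix $u\in\mathcal P$ with positive entries. Write $\lambda=\lambda_u$ and $\Psi(p)=nD(p,u)\ge0$. Applying (2) with $v=p'$ and with $v=p$ gives the standard three-point identity
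$$n\langle p'-p,\lambda(p)\rangle=\Psi(p)-\Psi(p')+nD(p',p).\tag{6}$$

An *epoch* consists of the rounds between two consecutive resets. The last epoch may be unfinished. Within an epoch we use the following notation.

- The rounds are numbered $1,\dots,\tau$, and the predictions are $p_t=N_t/n$.
- $N_{\tau+1}=np_{\tau+1}$ is the buffer after the last update, before any reset.
- $N^+=np^+$ is the buffer after the reset, and $\rho=N^+-N_{\tau+1}$ is the rounding error. In an unfinished epoch, $N^+=N_{\tau+1}$.

For the epoch's label, put $w_i=k_i^2/n$ for $i\ne j$ and $w_j=1$. Define
$$\|v\|_w^2=\sum_i\frac{v_i^2}{w_i},\qquad B=\sum_{t=1}^\tau\frac1{N_{t,x_t}},\qquad\psi=\phi-\frac\rho\tau.$$
Thus $\psi$ is the decay vector with the rounding error absorbed. Since $N_{t,i}\le n$, we have $\tau/n\le B$.

### A.2 Detailed Proof

**Number of states.** Fix a label with denominator $b$. A reset places each $N_i$, $i\ne j$, in $g(k_i)\mathbb Z$, and this group contains $1$. After $t$ updates, therefore, $N_i\in g(k_i)\mathbb Z-t\phi_i$. By (5), these cosets depend only on $t\bmod b$.

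Every stored state satisfies $|N_i-k_i^2|<4k_i$. By (4), each coset has at most $17\Gamma H$ points in this range. The entry $N_j$ is determined by the others. The label thus has at most $b(17\Gamma H)^d$ states.

On the range $2^e\le k<2^{e+1}$, the function $\nu(k)=\lfloor\Gamma k^2/2^e\rfloor$ is strictly increasing, with values in $[\Gamma2^e,\Gamma2^{e+2})$. Hence $\nu$ takes each value at most twice. Also $\nu(k)<2\Gamma H$, so each residue modulo $H$ occurs for at most $4\Gamma$ values of $k$.

The function $b(\nu)$ is $H$-periodic in each coordinate. Lemma A.1 now bounds the number of states by
$$m(17\Gamma H)^d(4\Gamma)^d\sum_{\nu\in[H]^d}b(\nu)\lesssim H^{2d+d/(d+1)}=n^\gamma.$$

**Regret in one epoch.** By (3), $e_{x_t}=n(p_{t+1}-p_t)+\psi+\rho/\tau$. Also $\rho=n(p^+-p_{\tau+1})$. Applying (6) to each update and to the reset gives
$$\sum_{t=1}^\tau\langle e_{x_t},\lambda(p_t)\rangle=\Psi(p_1)-\Psi(p^+)+\mathrm{I}+\mathrm{II}+\mathrm{III},$$
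where
$$\mathrm I=\sum_{t=1}^\tau nD(p_{t+1},p_t)+nD(p^+,p_{\tau+1}),\qquad\mathrm{II}=\sum_{t=1}^\tau\langle\psi,\lambda(p_t)\rangle,$$
$$\mathrm{III}=\frac1\tau\sum_{t=1}^\tau\langle\rho,\lambda(p_t)-\lambda(p_{\tau+1})\rangle.$$
By (1) and Lemma A.2(a), $D(v,p_t)\lesssim\|v-p_t\|_w^2$ for all $v\in\mathcal P$ and $t\le\tau+1$.

**Bound on I.** Lemma A.2(b,c) gives
$$\mathrm I\lesssim\frac1n\sum_t\|e_{x_t}-\phi\|_w^2+\frac{\|\rho\|_w^2}n\lesssim B.$$

**Bound on II.** Lemma A.2(b) shows that $\psi\in\mathcal P$. By (2) and Lemma A.2(a),
$$\mathrm{II}\le\sum_tD(\psi,p_t)\lesssim\frac\tau n+\frac{\|\rho\|_w^2}\tau.$$

**Bound on III.** For logarithmic loss, the $i$-th entry of $\lambda(p_t)-\lambda(p_{\tau+1})$ is $\log(p_{\tau+1,i}/p_{t,i})$. Its magnitude is $O(|p_{\tau+1,i}-p_{t,i}|/w_i)$ by Lemma A.2(a). For square loss, the inner product equals $2\langle\rho,p_{\tau+1}-p_t\rangle$, because the entries of $\rho$ sum to zero. Since $w_i\le1$, Cauchy–Schwarz gives in both cases
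$$|\mathrm{III}|\lesssim\|\rho\|_w\max_t\|p_{\tau+1}-p_t\|_w\lesssim\frac{\|\rho\|_w}H.$$

**Combining the bounds.** In an unfinished epoch, $\rho=0$. In a finished epoch, Lemma A.2 gives $\|\rho\|_w\lesssim1$ and $1/\tau\lesssim B$, and hence $1/H\le\tau/n+1/\tau\lesssim B$. In either case, $\mathrm I+\mathrm{II}+\mathrm{III}\le CB$.

Sum over epochs. The potential $\Psi$ telescopes, and Lemma A.3 bounds the sum of the quantities $B$. The regret against $u$ is therefore at most
$$\Psi(p_{\rm init})+C(T/n+\log n).$$
Let $u^*$ be the best constant predictor, and take $u=(1-1/n)u^*+\mathbf 1/(nm)$. This raises the comparator's loss by at most $4/n$ per round and ensures $\Psi(p_{\rm init})\lesssim n\log n$. ∎

### A.3 Proof of Lemma A.1

**Lemma A.1 (Average denominator).** $\sum_{\nu\in[H]^d}b(\nu)\lesssim H^{d+d/(d+1)}$.

*Proof.* We use Khinchine's flatness theorem (see Kannan and Lovász, 1988). It provides a constant $f\ge1$, depending only on $d$, with the following property. If a convex body in $\mathbb R^{d+1}$ contains no integer point, then some nonzero integer linear functional varies by at most $f$ on it.

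Let $Q>2f$ and suppose $b(\nu)>Q$. Take any $y$ within sup-distance $1/(4H)$ of the center of the cube indexed by $\nu$. Consider the body
$$\{(q,a)\in\mathbb R\times\mathbb R^d:\ Q/2\le q\le Q,\ \|a-qy\|_\infty\le Q/(8H)\}.$$
An integer point in it would place $a/q$ in the cube with $q\le Q$, so there is none. Hence some nonzero $(z_0,z)\in\mathbb Z\times\mathbb Z^d$ satisfies
$$\frac Q2|z_0+\langle z,y\rangle|+\frac Q{4H}\|z\|_1\le f.$$
Since $Q>2f$, we have $z\ne0$. Moreover, $\|z\|_1\le4fH/Q$ and $\mathrm{dist}(\langle z,y\rangle,\mathbb Z)\le2f/Q$.

There are at most $(12fH/Q)^d$ such vectors $z$. For each of them, the last condition defines a subset of $[0,1]^d$ of measure at most $4f/Q$. Each $\nu$ with $b(\nu)>Q$ contributes a disjoint set of points $y$ of measure $(2H)^{-d}$. Therefore
$$\#\{\nu\in[H]^d:b(\nu)>Q\}\lesssim H^{2d}Q^{-d-1}.$$
Integrate over $Q$, using the trivial bound $H^d$ below $Q_0=2fH^{d/(d+1)}$. This gives
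$$\sum_\nu b(\nu)\lesssim H^dQ_0+H^{2d}Q_0^{-d}\lesssim H^{d+d/(d+1)}.\qquad∎$$

### A.4 Proof of Lemma A.2

**Lemma A.2 (Estimates within an epoch).** *In every epoch, $\phi\in\mathcal P$ and the following hold.*

*(a) For all $i$ and $t\le\tau+1$, we have $N_{t,i}\ge1$, $p_{t,i}\asymp w_i$, $\phi_i\le2mp_{t,i}$ and $\|p_t-\phi\|_w\lesssim1/H$.*

*(b) We have $\|\rho\|_w\lesssim1$, $\psi\in\mathcal P$, and $N_i^+\ge(1-1/H)N_{\tau+1,i}$ for all $i$.*

*(c) We have $\sum_t\|e_{x_t}-\phi\|_w^2\lesssim nB$. If the epoch is finished, then $1/\tau\le C_0B$ for a constant $C_0$.*

*Proof.* By induction on epochs, the opening reset receives a buffer with entries at least $1$. Since $k_i^2\in g(k_i)\mathbb Z$, its output satisfies
$$k_i^2\le N_{1,i}<k_i^2+3k_i\quad(i\ne j),\qquad N_{1,j}\ge n/m.\tag{7}$$
For $k_i\ge10$, definition (5) gives $k_i^2/n-2g(k_i)/H\le\phi_i\le k_i^2/n$. Using (4), and including the case $k_i<10$, we obtain
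$$\phi_i\ge0,\qquad0\le k_i^2-n\phi_i\le9k_i\qquad(i\ne j).\tag{8}$$
By (7) and (8), $\phi_j\ge N_{1,j}/n>0$. Thus $\phi\in\mathcal P$.

**Part (a).** An update changes each entry by at most $1$. The reset rule therefore gives $|N_{t,i}-k_i^2|\le5k_i$ for $i\ne j$. If $k_i\ge10$, this implies $N_{t,i}\ge k_i^2/2$. If $k_i<10$, the entry never decreases during the epoch. In both cases, $N_{t,i}\ge1$ and $w_i/2\le p_{t,i}\le6w_i$.

For the leader, $N_{t,j}\ge n/m-5dH\ge n/(2m)$. Since $\phi_i\le w_i$ for all $i$, we get $\phi_i\le2mp_{t,i}$.

Finally, (8) gives $|p_{t,i}-\phi_i|\le14\sqrt{w_i}/H$ for $i\ne j$. Summing over these coordinates gives $|p_{t,j}-\phi_j|\le14d/H$.

**Part (b).** Only finished epochs need an argument. Let $j'$ be the new leader, so that $p_{\tau+1,j'}\ge1/m$. By (4),
$$-\frac{\sqrt{p_{\tau+1,i}}}\Gamma\le\rho_i\le0\quad(i\ne j'),\qquad0\le\rho_{j'}\le\frac d\Gamma\le\frac1{4m}.$$
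Together with (a), this proves $\|\rho\|_w\lesssim1$. It also proves the bound on $N_i^+$, since $\sqrt{p_{\tau+1,i}}\le N_{\tau+1,i}/H$.

The entries of $\psi$ sum to $1$, and $\psi_i\ge\phi_i\ge0$ for $i\ne j'$. For the new leader, $\phi_{j'}\ge1/m-14d/H\ge1/(4m)\ge\rho_{j'}$. Hence $\psi\in\mathcal P$.

**Part (c).** Since $\phi_i\le w_i$, we have $\|\phi\|_w^2\le1$. Thus
$$\|e_{x_t}-\phi\|_w^2\le2/w_{x_t}+2\lesssim n/N_{t,x_t},$$
which proves the first claim. In a finished epoch, (7) and the reset rule show that some entry $i\ne j$ has moved by at least $k_i$. Therefore
$$n=\frac{k_i^2}{w_i}\le\|N_{\tau+1}-N_1\|_w^2\le\tau\sum_t\|e_{x_t}-\phi\|_w^2\lesssim\tau nB.\qquad∎$$

### A.5 Proof of Lemma A.3

**Lemma A.3 (Logarithmic potential).** *Over $T$ rounds, $\sum_{\rm epochs}B\lesssim T/n+\log n$.*

*Proof.* The potential $\Lambda(N)=\sum_i\log N_i$ lies in $[0,m\log n]$. Lemma A.2(a) bounds the perturbed decay:
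$$N_{t+1,i}\ge(1-2m/n)\big(N_{t,i}+\mathbf 1\{x_t=i\}\big).$$
Since $\log(1+z)\ge z/2$ on $[0,1]$, an update changes $\Lambda$ by at least $1/(2N_{t,x_t})-4m^2/n$.

By Lemma A.2(b,c) and the AM–GM inequality, a reset lowers $\Lambda$ by at most
$$\frac{2m}H\le\frac1{4C_0\tau}+\frac{4C_0m^2\tau}n\le\frac B4+\frac{4C_0m^2\tau}n.$$
Each epoch therefore changes $\Lambda$ by at least $B/4-C\tau/n$. Summing over epochs proves the claim. ∎

## B Proof of Theorem 4.2

### B.1 Preliminaries

Write $r=h^2$, where $h$ is sufficiently small in terms of $m$. Choose a reachable set of states $\mathcal S$ that is strongly connected and closed under all transitions. All losses on $\mathcal S$ are finite, because $R(\mathcal M)<\infty$.

For $u\in\mathcal P$, let $\bar u$ denote its first $d$ coordinates. We consider only $\bar u\in U=[1/(2m),1/m]^d$, so that $u_m\ge1/m$. Define
$$\mathcal S(u)=\{s\in\mathcal S:\|p(s)-u\|_2\le20h\}.$$

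Given $u$, let $X_0,X_1,\dots$ be independent with law $u$. Let $S_{t+1}=\delta(S_t,X_t)$, where $S_0$ is independent of the input and has the stationary law on $\mathcal S$. Put
$$\xi(x)=(\mathbf 1\{x=i\}-u_i)_{i\le d}.$$
Then $\xi(X_0)$ has mean zero, $\mathbb E\|\xi(X_0)\|_2^2\le1$, and its covariance $\Sigma$ satisfies
$$\Sigma^{-1}=\mathrm{diag}(1/u_1,\dots,1/u_d)+\mathbf 1\mathbf 1^\top/u_m.$$
In particular, $I\preceq\Sigma^{-1}\preceq3m^2I$.

With $C_1\ge1$ the constant in Lemma B.1, set
$$\kappa=\frac1{8m},\qquad b=\Big\lfloor\frac{\kappa}{200C_1}h^{-d/(d+1)}\Big\rfloor,\qquad\theta=\kappa b^{-1/d}.$$
These choices give $C_1hb\le\theta/200$. Call $u$ *generic* if $j\bar u$ has sup-distance at least $\theta$ from $\mathbb Z^d$ for every $1\le j\le b$.

### B.2 Detailed Proof

**States associated with one source.** Fix a generic $u$. Lemma B.1 provides a map $Z:\mathcal S\to\mathbb R^d$. Lemma B.2 provides a set $\mathcal G\subseteq\mathcal S$ with stationary probability at least $1/2$.

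Put $\omega=23\sqrt b$. Choose a maximal subset $\{z_1,\dots,z_L\}$ of $Z(\mathcal G)$ with pairwise distances at least $\omega$. Every point of $Z(\mathcal G)$ is within $\omega$ of this subset. For small $h$ the number $\omega$ is large, so Lemma B.3 gives $L\gtrsim(\omega h)^{-d}$.

The balls of radius $11\sqrt b$ around the $z_l$ are disjoint. By Lemma B.2, each contains the images of $\Omega(b^{1+d/2})$ states in $\mathcal S(u)$. Hence
$$|\mathcal S(u)|\gtrsim(\omega h)^{-d}\,b^{1+d/2}\gtrsim b\,h^{-d}.\tag{9}$$

**Summing over sources.** Multiplication by a positive integer preserves Lebesgue measure on the torus. The non-generic points of $[0,1]^d$ therefore have measure at most $b(2\theta)^d=(4m)^{-d}$, which is at most half the measure of $U$.

It follows that a maximal $50h$-separated set of generic points of $U$ has $\Omega(h^{-d})$ elements. The corresponding sets $\mathcal S(u)$ are disjoint. By (9),
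$$|\mathcal S|\gtrsim b\,h^{-2d}\gtrsim h^{-2d-d/(d+1)}=r^{-\gamma}.\qquad∎$$

### B.3 Proof of Lemma B.1

**Lemma B.1 (The machine tracks a random walk).** *For every $u$ with $\bar u\in U$, we have $\mathbb E\|p(S_0)-u\|_2^2\le2h^2$. Moreover, there is a map $Z:\mathcal S\to\mathbb R^d$ such that*
$$\mathbb E\|Z(S_1)-Z(S_0)-\xi(X_0)\|_2\le C_1h,\tag{10}$$
*where $C_1$ depends only on $m$.*

*Proof.* For $v\in\mathcal P$ with positive entries, give the transition $(s,x)$ the weight $\ell(p(s),x)-\ell(v,x)-r$. Every closed walk in $\mathcal S$ has nonpositive weight. Otherwise, reaching that walk and repeating it would give $R(\mathcal M)>r$.

Let $\Phi_v(s)$ be the largest weight of a finite walk from $s$, allowing the empty walk. This maximum exists because deleting cycles cannot lower the weight. By its definition,
$$\sigma_v(s,x):=\Phi_v(s)-\Phi_v(\delta(s,x))-\ell(p(s),x)+\ell(v,x)+r\ge0.$$
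Stationarity and (2) give
$$\mathbb E\,\sigma_v(S_0,X_0)=r-\mathbb E\,D(u,p(S_0))+D(u,v).\tag{11}$$
Taking $v=u$ shows that $\mathbb E\,D(u,p(S_0))\le h^2$. The first claim follows from (1).

For $i\le d$, let $u^i=u+h(e_i-e_m)$. By (1) and (11), the nonnegative variables $\sigma_u$ and $\sigma_{u^i}$ have expectation $O(h^2)$. Taylor expansion gives
$$\ell(u^i,x)-\ell(u,x)=-h\,(A\xi(x))_i+O(h^2),$$
where $A=\Sigma^{-1}$ for logarithmic loss and $A=2(I+\mathbf 1\mathbf 1^\top)$ for square loss.

Define $V_i=(\Phi_u-\Phi_{u^i})/h$. Subtracting the definitions of $\sigma_{u^i}$ and $\sigma_u$ yields
$$V_i(\delta(s,x))-V_i(s)-(A\xi(x))_i=\frac{\sigma_{u^i}(s,x)-\sigma_u(s,x)}h+O(h).$$
At $(S_0,X_0)$, the right side has expected absolute value $O(h)$. Since $A\succeq I$, the map $Z=A^{-1}V$ satisfies (10). ∎

### B.4 Proof of Lemma B.2

**Lemma B.2 (Local count).** *Let $u$ be generic. There is a set $\mathcal G\subseteq\mathcal S$ with $\Pr(S_0\in\mathcal G)\ge1/2$ such that every $s\in\mathcal G$ satisfies*
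$$\#\{s'\in\mathcal S(u):\|Z(s')-Z(s)\|_2\le11\sqrt b\}\gtrsim b^{1+d/2}.$$

*Proof.* Let $J$ be independent of everything else and uniform on the integers in $(b/2,b]$. Write
$$W=\sum_{t<J}\xi(X_t)=M-J\bar u,$$
where $M\in\mathbb Z^d$ counts the occurrences of the first $d$ symbols. Let $\mathcal E$ be the event that
$$\|Z(S_J)-Z(S_0)-W\|_2<\theta/2,\qquad\|W\|_2\le10\sqrt b,\qquad S_J\in\mathcal S(u).$$
We apply Markov's inequality to each condition.

- By (10) and stationarity, the first fails with probability at most $2C_1hb/\theta\le1/100$.
- Since $\mathbb E\|W\|_2^2\le b$, the second fails with probability at most $1/100$.
- By Lemma B.1, the third fails with probability at most $1/200$.

Thus $\mathcal G=\{s:\Pr(\mathcal E\mid S_0=s)\ge1/2\}$ has stationary probability at least $19/20$.

Fix $s\in\mathcal G$ and condition on $S_0=s$. The law of $(J,M)$ is unchanged. All symbol probabilities are at least $1/(2m)$, so Stirling's formula bounds every multinomial probability with $j>b/2$ trials by $O(b^{-d/2})$. Each value of $(J,M)$ therefore has probability $O(b^{-1-d/2})$. Consequently, $\Omega(b^{1+d/2})$ distinct values occur on $\mathcal E$.

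Distinct values of $(J,M)$ give points $W$ at distance at least $\theta$. If the values of $J$ differ, this follows from genericity. If they agree, the distance is at least $1$. By the first condition in $\mathcal E$, the corresponding states $S_J$ are distinct. They lie in $\mathcal S(u)$, and their images are within $10\sqrt b+\theta/2\le11\sqrt b$ of $Z(s)$. ∎

### B.5 Proof of Lemma B.3

**Lemma B.3 (Global spread).** *Let $\omega$ exceed a sufficiently large constant. Suppose that $z_1,\dots,z_L\in\mathbb R^d$ have pairwise distances at least $\omega$, and that $Z(S_0)$ is within $\omega$ of one of them with probability at least $1/2$. Then $L\gtrsim(\omega h)^{-d}$.*

*Proof.* We use a smoothed Newtonian potential as a test function. With $q(y)=y^\top\Sigma^{-1}y$, define
$$G(y)=\frac12\int_0^{q(y)}(1+s)^{-d/2}\,ds,\qquad F(z)=\sum_{l=1}^LG\Big(\frac{z-z_l}\omega\Big).$$
Then $\nabla G(y)=\Sigma^{-1}y\,(1+q(y))^{-d/2}$. Further differentiation gives
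$$\mathrm{tr}(\Sigma\nabla^2G(y))=d\,(1+q(y))^{-d/2-1}>0,\tag{12}$$
$$\|\nabla G(y)\|\lesssim(1+\|y\|_2)^{1-d},\qquad\|\nabla^3G(y)\|\lesssim(1+\|y\|_2)^{-1-d}.$$

Fix $z$ and order the centers by their distance from it. By separation and a volume comparison, the $l$-th center satisfies $1+\|z-z_l\|_2/\omega\gtrsim l^{1/d}$. Hence, uniformly in $z$,
$$\|\nabla F\|\lesssim\frac1\omega\sum_{l\le L}l^{1/d-1}\lesssim\frac{L^{1/d}}\omega,\qquad\|\nabla^3F\|\lesssim\frac1{\omega^3}\sum_{l\ge1}l^{-1-1/d}\lesssim\frac1{\omega^3}.\tag{13}$$

The vector $\xi(X_0)$ is bounded, with mean zero and covariance $\Sigma$. Taylor's theorem, (12) and (13) give, for every $z$,
$$\mathbb EF(z+\xi(X_0))-F(z)\ge\frac c{\omega^2}\,\mathbf 1\Big\{\min_l\|z-z_l\|_2\le\omega\Big\}-\frac C{\omega^3}.$$
Apply this at $z=Z(S_0)$, which is independent of $X_0$. Stationarity, (10) and the gradient bound in (13) then give
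$$0=\mathbb E\big[F(Z(S_1))-F(Z(S_0))\big]\ge\frac c{2\omega^2}-\frac C{\omega^3}-\frac{C'L^{1/d}h}\omega.$$
For $\omega\ge4C/c$, this implies $L^{1/d}\gtrsim1/(\omega h)$. ∎

## C Proof of Theorem 4.4

The states are the compositions of $n$ into $m$ positive parts, and there are $\binom{n-1}{m-1}$ of them. Fix the input sequence and a comparator $u$ with positive entries. Consider one round, which takes $N=np$ to $N'=np'$. By (6),
$$\langle e_x,\lambda(p)\rangle=\Psi(p)-\Psi(p')+nD(p',p)+\langle e_Y,\lambda(p)\rangle.$$

**Decay term.** Let $\phi$ be the conditional law of $Y$ given the past. Since $\phi_i/p_i\le n/(n-m)$, identity (2) gives
$$\mathbb E\langle e_Y,\lambda(p)\rangle\le\mathrm{KL}(\phi\|p)\le\log\frac n{n-m}\le\frac m{n-m}.$$

**Movement term.** Define $\Xi(N)=\sum_i\sum_{l=1}^{N_i-1}1/l$. If $Y\ne x$, then (1) gives $nD(p',p)\le1/N_x+1/N_Y$, while
$$\Xi(N')-\Xi(N)=\frac1{N_x}-\frac1{N_Y-1}.$$
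If $Y=x$, then $N'=N$. Since $N_Y\ge2$ almost surely, in both cases
$$nD(p',p)\le\Xi(N')-\Xi(N)+\frac2{N_Y-1}.$$
By the definition of $Y$, the last term has conditional expectation at most $2m/(n-m)$.

**Combining the bounds.** Both potentials telescope, and $0\le\Xi\le m(1+\log n)$. The expected regret against $u$ is therefore at most
$$\frac{3mT}{n-m}+\Psi(p_{\rm init})+m(1+\log n).$$
For $T\ge2$, take $u=(1-1/T)u^*+\mathbf 1/(mT)$, where $u^*$ is the best constant predictor. This raises the comparator's total loss by at most $2$ and gives $\Psi(p_{\rm init})\le n\log(mT)$. Dividing by $T$ and letting $T\to\infty$ proves the bound. For $m=2$, take $n=K+1$. ∎
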